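\documentclass[a4paper]{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\w}{_{\mathcal W}}
\newcommand{\ff}{_{\mathcal F}}
\newcommand{\rw}{_{\rm row}}
\newcommand{\cl}{_{\rm col}}
\newcommand{\cu}{{\bf i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\CQT}{\mathcal{CQT}}
\newcommand{\BQT}{\mathcal{BQT}}

\begin{document}
\title{Non-analytic functions of quasi Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T(a)$ be the semi-infinite Toeplitz matrix with symbol $a(z)=\sum_{i\in\mathbb Z}a_iz^i$, and let $E$ have absolutely summable entries. The matrix $A=T(a)+E$ is called CQT if $\sum_i|ia_i|<\infty$. We call it BQT if $a$ lies in the larger Besov space $B^1_{2,1}$. Bini, Massei and Meini proved that $f(A)$ is CQT when $A$ is CQT and $f$ is analytic around the spectrum of $A$. We prove that $f(A)$ stays in the class of $A$, CQT or BQT, as soon as $f$ has a $C^1$ extension whose $\bar\partial$-derivative vanishes quadratically on a $K$-spectral set of $A$, and we give a cubic bound for the correction of $f(A)$. For Hermitian matrices we prove a converse. A continuous function $f$ on the real line maps every Hermitian BQT matrix to a BQT matrix if and only if $f\in C^2$ and $f''$ is locally in the Zygmund class. For Hermitian CQT matrices the same condition is sufficient, and it is necessary up to a power of a logarithm.
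\end{abstract}

\section{Introduction}
Quasi Toeplitz matrices are semi-infinite matrices $A=T(a)+E$, where $T(a)=(a_{j-i})_{i,j\ge1}$ and the correction $E$ satisfies $\|E\|\ff:=\sum_{i,j}|e_{i,j}|<\infty$. They arise in the study of random walks in the quarter plane. Those with $\sum_i|ia_i|<\infty$ form the Banach algebra $\CQT$ introduced in \cite{bmm}, whose elements can be stored to any accuracy with finitely many numbers. It is therefore useful to know for which functions $f$ the matrix $f(A)$ remains in this algebra, and how large its correction can be.

The exponential was studied by Bini and Meini \cite{exp}. The general result is due to Bini, Massei and Meini \cite{fun}: if $A\in\CQT$ and $f$ is analytic on a domain which encloses the spectrum of $A$, then
\begin{equation}\label{eq:goal}
f(A)=T(f(a))+E_f\in\CQT .
\end{equation}
For a power series $f(x)=\sum_if_ix^i$ they also bound $\|E_f\|\ff$ by means of the majorant $\sum_i|f_i|x^i$. In the case of the exponential this bound grows exponentially with the norm of $A$.

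Later work moved to algebras in which $E$ is only required to be compact \cite{toolbox,robol}. In that setting Bini, Iannazzo and Meng \cite{bim} treat every continuous function of a Hermitian matrix. For Toeplitz and Wiener--Hopf operators, trace class estimates of $f(T(a))-T(f(a))$ with non-analytic $f$ go back to Widom \cite{widom} and Peller \cite{peller}; see also Sobolev \cite{sobolev}. These results do not yield \eqref{eq:goal}, since summability of the entries is stronger than membership in the trace class and is not unitarily invariant. In other Banach algebras, norm-controlled inversion and polynomial growth of $\|e^{\cu tA}\|$ are known routes to a calculus for sufficiently smooth functions; see for instance \cite{gk,flores}. By contrast, Helson, Kahane, Katznelson and Rudin \cite{hkkr} proved that only analytic functions operate on the Wiener algebra. We are not aware of an earlier determination of the smoothness which \eqref{eq:goal} requires.

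We show that the required order of smoothness is three. We work both in $\CQT$ and in a larger algebra $\BQT$, whose symbols may have corners. The results are the following.
\begin{enumerate}
\item Let $X$ be a $K$-spectral set of $A$, and let $f$ have a compactly supported $C^1$ extension with $|\bar\partial f|=O({\rm dist}(\cdot,X)^2)$. Then $A\in\BQT$ implies $f(A)\in\BQT$, and $A\in\CQT$ implies \eqref{eq:goal} (Theorem \ref{th:main}). This contains the theorem of \cite{fun}. It also applies if $f$ is analytic, with $f'''$ bounded, in the interior of a convex body containing the numerical range. So $f$ may be singular at points of the spectrum.
\item Under the same assumptions $\|E_f\|\ff$ satisfies a cubic bound. For instance, the correction of $\exp(A)$, for $A\in\CQT$, has norm at most $c\,e^{\omega}(1+\|A\|_{\CQT})^3$, where $\omega$ is the numerical abscissa of $A$ and $c$ is absolute (Corollary \ref{cor:exp}).
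\item A continuous function $f$ on $\mathbb R$ maps all Hermitian BQT matrices into $\BQT$ if and only if $f\in C^2$ and, locally uniformly in $x$,
\[
f''(x+h)-2f''(x)+f''(x-h)=O(h).
\]
For $\CQT$ this condition is sufficient, and the same condition with $O(h\log^{20}(1/h))$ is necessary (Theorem \ref{th:conv}). We do not close this logarithmic gap.
\end{enumerate}

We define $f(A)$ through Dyn'kin's calculus based on the Cauchy--Green formula \cite{dynkin72,dynkin93}. The main step is to prove that this integral converges absolutely in the quasi Toeplitz norm at the critical order of smoothness. The converse starts from the localization argument of \cite{hkkr}. It then combines corrections of rank two, spread over many distant entries, with symbols built from Rudin--Shapiro polynomials.

Section \ref{sec:2} describes the classes of matrices and of functions. Section \ref{sec:3} contains the sufficient condition and the bounds, including a version for finite matrices. The necessary conditions are proved in Section \ref{sec:4}, and Section \ref{sec:5} states what remains open.

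\section{Definitions and preliminaries}\label{sec:2}
Let $\mathbb T$ be the unit circle. Integrals over $\mathbb T$, and the norm $\|\cdot\|_2$ of a function on $\mathbb T$, refer to normalized arc length. The Wiener algebra $\mathcal W$ has the norm $\|a\|\w=\sum_i|a_i|$, and we use the same notation for double Fourier series. The Banach algebra $\mathcal W_1=\{a\in\mathcal W:a'\in\mathcal W\}$ has the norm $\|a\|\w+\|a'\|\w$. We write $\mathcal F$ for the matrices with $\|E\|\ff<\infty$. The operator norm and the spectrum on $\ell^2$ are $\|A\|$ and $\Lambda(A)$. Area measure is denoted by $\sigma$. The letter $c$ stands for an absolute constant, which may change from line to line.

\subsection{Quasi Toeplitz matrices with Besov symbol}
Set
\[
\beta(a)=\sum_{i\ge1}\Big(\sum_{k\ge i}|a_k|^2\Big)^{1/2}+\sum_{i\ge1}\Big(\sum_{k\ge i}|a_{-k}|^2\Big)^{1/2}.
\]
We have
\begin{equation}\label{eq:norms}
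\tfrac12\|a-a_0\|\w\le\|a'\|_2\le\beta(a)\le\|a'\|\w .
\end{equation}
The first inequality follows from Cauchy--Schwarz. The second is the triangle inequality in $\ell^2$, because $a_k$ occurs in exactly $|k|$ of the tails. The third follows by bounding the $\ell^2$ norm of each tail by its $\ell^1$ norm.

\begin{definition}
Let $\mathcal B=\{a\in\mathcal W:\beta(a)<\infty\}$, with the norm $\|a\|\w+\beta(a)$. A matrix $A=T(a)+E$ with $E\in\mathcal F$ belongs to $\BQT$ if $a\in\mathcal B$. It belongs to $\CQT$ if $a\in\mathcal W_1$, and then $\|A\|_{\CQT}=\|a\|\w+\|a'\|\w+\|E\|\ff$.
\end{definition}

The space $\mathcal B$ is the Besov space $B^1_{2,1}(\mathbb T)$. The inclusion $\CQT\subset\BQT$ is strict, as the symbol $a(e^{\cu\theta})=|\theta|$, $|\theta|\le\pi$, shows.

It is convenient to pad semi-infinite matrices with zeros, so that they act on $\ell^2(\mathbb Z)$. Let $P$ be the projection on the positive indices, let $Q=I-P$, and let $S$ be the shift $Se_i=e_{i+1}$. For the bi-infinite matrix $L(a)=(a_{j-i})_{i,j\in\mathbb Z}$ we have $L(ab)=L(a)L(b)$ and $T(a)=PL(a)P$. The commutator $C(a)=PL(a)-L(a)P$ satisfies
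\begin{equation}\label{eq:comm}
PC(a)=PL(a)Q,\qquad C(a)P=-QL(a)P .
\end{equation}
Let $\|F\|\rw$ and $\|F\|\cl$ be the sums of the $\ell^2$ norms of the rows and of the columns of $F$. Both are at most $\|F\|\ff$, and inspection of the entries gives
\[
\|C(a)\|\rw=\|C(a)\|\cl=\beta(a).
\]
Since $L(a)=\sum_ka_kS^{-k}$, for $a,b\in\mathcal W$ we have
\begin{equation}\label{eq:module}
\|L(a)FL(b)\|_*\le\|a\|\w\|F\|_*\|b\|\w,\qquad *\in\{\mathcal F,{\rm row},{\rm col}\}.
\end{equation}

\begin{lemma}\label{lem:alg}
The space $\mathcal B$ is a Banach algebra, and $\BQT$ is closed under multiplication.
\end{lemma}

\begin{proof}
From $C(ab)=C(a)L(b)+L(a)C(b)$ and \eqref{eq:module} we get $\beta(ab)\le\beta(a)\|b\|\w+\|a\|\w\beta(b)$. Completeness follows from Fatou's lemma. By \eqref{eq:comm}, $T(a)T(b)-T(ab)=PC(a)C(b)P$, and the $\mathcal F$-norm of this matrix is at most $\|C(a)\|\rw\|C(b)\|\cl$. The products involving a correction lie in $\mathcal F$ by \eqref{eq:module} and by $\mathcal F\mathcal F\subset\mathcal F$.
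\end{proof}

We use three facts from \cite[Lemmas 4 and 5, Theorem 7]{bim}, valid for $A=T(a)+E$ with $a$ continuous and $E$ compact. First, $a(\mathbb T)\subset\Lambda(A)$. Second, $A$ is Hermitian exactly when $a$ is real and $E$ is Hermitian. Third, if $A$ is Hermitian and $f$ is continuous, then $f(A)-T(f(a))$ is compact. A nonzero Toeplitz matrix is not compact, so in the last case $f(a)$ is the only possible symbol of $f(A)$.

\subsection{Zygmund classes}
For $\gamma\ge0$ let $\mathcal Z_\gamma$ be the set of $f\in C^2(\mathbb R)$ such that
\[
f''(x+h)-2f''(x)+f''(x-h)=O\big(h\log^\gamma(1/h)\big),\qquad h\to0^+,
\]
uniformly for $x$ in compact sets. We write $\mathcal Z=\mathcal Z_0$. This class contains the functions with $f''$ locally Lipschitz, and it is stable under multiplication by smooth functions.

Fix an even smooth function $\vartheta\ge0$, supported in $\{1/4\le|t|\le1\}$, with $\sum_{n\in\mathbb Z}\vartheta(2^{-n}t)=1$ for $t\ne0$. For a continuous $f$ with compact support put $\widehat f(\xi)=\int f(x)e^{-\cu\xi x}\dd x$, and define $f_n$ by
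\[
\widehat f_n(\xi)=\vartheta(2^{-n}\xi)\widehat f(\xi)\quad(n\ge1),\qquad \widehat f_0=\widehat f-\sum_{n\ge1}\widehat f_n .
\]
Then $f=\sum_nf_n$ uniformly on $\mathbb R$. Each $f_n$ is entire, and Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|f_n^{(l)}(\zeta)|\le2^{nl}e^{2^n|{\rm Im}\,\zeta|}\|f_n\|_\infty ,
\end{equation}
where $\|\cdot\|_\infty$ is the supremum on $\mathbb R$. The next lemma is classical.

\begin{lemma}\label{lem:lp}
Let $f$ be continuous with compact support. If $f\in\mathcal Z$, then $\|f_n\|_\infty=O(8^{-n})$. If $\|f_n\|_\infty=O(n^\gamma8^{-n})$, then $f\in\mathcal Z_\gamma$.
\end{lemma}

\begin{proof}
Let $\widehat k(t)=-\vartheta(t)/t^2$. Then $k$ is an even Schwartz function with integral zero. For $f\in\mathcal Z$ and $n\ge1$,
\[
f_n(x)=\tfrac12\,4^{-n}\int\big(f''(x+y)-2f''(x)+f''(x-y)\big)\,2^nk(2^ny)\dd y=O(8^{-n}).
\]
Under the second hypothesis $\sum_nf_n$ converges in $C^2$ by \eqref{eq:bern}. The second difference of $f''$ is then $O\big(\sum_n(n+1)^\gamma\min(h^22^n,2^{-n})\big)=O(h\log^\gamma(1/h))$.
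\end{proof}

\subsection{Spectral sets and admissible functions}
A compact set $X\supset\Lambda(A)$ is $K$-\emph{spectral} for $A$ if $\|r(A)\|\le K\max_X|r|$ for every rational function $r$ without poles in $X$. Then $K\ge1$, and $f(A)$ is defined by continuity whenever $f$ is a uniform limit on $X$ of such functions. We write $d(\zeta)={\rm dist}(\zeta,X)$.

\begin{definition}
A function $f$ is \emph{admissible} on $X$, with constants $M$ and $D>0$, if it agrees on $X$ with a compactly supported $\widetilde f\in C^1(\mathbb C)$ such that
\[
|\bar\partial\widetilde f(\zeta)|\le M\,d(\zeta)^2\quad(\zeta\in\mathbb C),\qquad{\rm diam}(X\cup{\rm supp}\,\widetilde f)\le D .
\]
\end{definition}

The Cauchy--Green formula gives $f(x)=-\frac1\pi\int\bar\partial\widetilde f(\zeta)(\zeta-x)^{-1}\dd\sigma(\zeta)$ for $x\in X$. The region $d(\zeta)<\epsilon$ contributes $O(\epsilon)$, and the rest of the integral is a uniform limit on $X$ of Riemann sums, which are rational in $x$. Hence $f(A)$ is defined. Since $\|(\zeta I-A)^{-1}\|\le K/d(\zeta)$, it is given by Dyn'kin's formula \cite{dynkin72}
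\begin{equation}\label{eq:cg}
f(A)=-\frac1\pi\int_{\mathbb C\setminus X}\bar\partial\widetilde f(\zeta)\,(\zeta I-A)^{-1}\dd\sigma(\zeta).
\end{equation}
By rational approximation, $f(A)$ agrees with the Dunford--Cauchy integral if $f$ is analytic near $X$, and with the continuous functional calculus if $A$ is Hermitian.

The following examples rely on standard constructions of pseudoanalytic extensions \cite{dynkin93}.

\begin{proposition}\label{prop:ex}
Let $A$ be bounded on $\ell^2$. In each of the following cases $X$ is $K$-spectral for some $K$, and $f$ is admissible on $X$.
\begin{enumerate}
\item[(i)] $f$ is analytic on an open set $\Omega\supset\Lambda(A)$, and $X\subset\Omega$ is a compact neighbourhood of $\Lambda(A)$.
\item[(ii)] $X$ is compact and convex, has nonempty interior and contains the numerical range of $A$; $f$ is continuous on $X$ and analytic in its interior, with $f'''$ bounded there.
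\item[(iii)] $A$ is Hermitian, $X=\Lambda(A)$ and $f\in\mathcal Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Cauchy's formula, on a contour in $X$ which surrounds $\Lambda(A)$, provides $K$. Take $\widetilde f=\chi f$, where $\chi\in C_c^\infty(\Omega)$ equals 1 near $X$.

(ii) The closure of the numerical range is $(1+\sqrt2)$-spectral \cite{cp}, and so is $X$. The functions $f,f',f''$ extend to Lipschitz functions on $X$. By Taylor's formula along segments, the holomorphic Taylor polynomials of degree two satisfy Whitney's compatibility conditions of class $C^{2,1}$ on $X$. Whitney's theorem \cite[Chapter VI, Theorem 4]{stein} gives a function $F$ on $\mathbb R^2$, with Lipschitz second derivatives, which has these Taylor polynomials on $X$. Thus $\bar\partial F$ and its gradient vanish on $X$, and $\bar\partial F=O(d^2)$. Multiply $F$ by a smooth cutoff equal to 1 near $X$.

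(iii) Here $K=1$, and we may assume that $f$ has compact support. Let $\chi\in C_c^\infty(-2,2)$ equal 1 on $[-1,1]$, and set $F(\zeta)=\sum_{n\ge0}f_n(\zeta)\chi(2^n{\rm Im}\,\zeta)$. By Lemma \ref{lem:lp} and \eqref{eq:bern} the series converges in $C^1$, and $F=f$ on $\mathbb R$. The $\bar\partial$-derivative of the $n$th term is $O(4^{-n})$, and it vanishes unless $1\le2^n|{\rm Im}\,\zeta|\le2$. So $\bar\partial F=O(|{\rm Im}\,\zeta|^2)=O(d^2)$, and we cut off as in (ii).
\end{proof}

\section{Function of a BQT matrix: the Cauchy--Green integral}\label{sec:3}
In this section $A=T(a)+E\in\BQT$, the set $X$ is $K$-spectral for $A$, and
\[
\nu=\beta(a)+\|E\|\ff,\qquad r_\zeta(z)=\frac1{\zeta-a(z)}\quad(\zeta\notin X).
\]
Since $a(\mathbb T)\subset X$, Wiener's lemma gives $r_\zeta\in\mathcal W$.

We first bound the correction of the resolvent. It is essential that the measure in the next lemma does not depend on $\zeta$.

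\begin{lemma}\label{lem:res}
There is a positive measure $\mu$ on $X$, of mass at most $2K\nu^2$, such that for every $\zeta\notin X$
\[
\|(\zeta I-A)^{-1}-T(r_\zeta)\|\ff\le\|r_\zeta\|\w^2\Big(\|E\|\ff+\int_X\frac{\dd\mu(\lambda)}{|\zeta-\lambda|}\Big).
\]
Moreover $\beta(r_\zeta)\le\|r_\zeta\|\w^2\,\beta(a)$. If $a\in\mathcal W_1$, then also $\|r_\zeta'\|\w\le\|r_\zeta\|\w^2\|a'\|\w$.
\end{lemma}

\begin{proof}
Write $L=L(a)$, $C=C(a)$ and $G=(\zeta I-L)^{-1}=L(r_\zeta)$. We have $C(r_\zeta)=GCG$ and $r_\zeta'=r_\zeta^2a'$. Together with \eqref{eq:module}, these identities give the last two bounds.

Let $R=PRP$ be the resolvent of $A$ padded with zeros. By \eqref{eq:comm}, $LP=A-E-CP$ and $PL=A-E+PC$. Therefore $(\zeta I-L)R=P+(E+C)R$ and $R(\zeta I-L)=P+R(E-C)$, that is,
\[
R=GP+G(E+C)R,\qquad R=PG+R(E-C)G .
\]
Insert the second identity in the right-hand side of the first, and multiply by $P$ on both sides. By \eqref{eq:comm} we have $PGCP=PGQ\,CP=PC(r_\zeta)CP=PGCGCP$. We obtain
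\begin{equation}\label{eq:res}
R-T(r_\zeta)=PG\,\big[\,E+CGCP+(E+C)R(E-C)\,\big]\,GP .
\end{equation}
In view of \eqref{eq:module}, it remains to bound the $\mathcal F$-norm of the bracket.

Let $p_i^T$ be the rows of $E+C$ and let $q_j$ be the columns of $E-C$. On rational functions without poles in $X$, with the maximum norm on $X$, the functional $r\mapsto p_i^TP\,r(A)\,Pq_j$ has norm at most $K\|p_i\|_2\|q_j\|_2$. By the Hahn--Banach and Riesz theorems it is represented by a complex measure $\mu_{i,j}$ on $X$ whose total variation has the same bound. Thus, for all $\zeta\notin X$,
\[
\big((E+C)R(E-C)\big)_{i,j}=\int_X\frac{\dd\mu_{i,j}(\lambda)}{\zeta-\lambda}.
\]
The measure $\sum_{i,j}|\mu_{i,j}|$ has mass at most $K\|E+C\|\rw\|E-C\|\cl\le K\nu^2$.

The matrix $L$ is normal, with spectrum $a(\mathbb T)\subset X$. Hence the same argument applies to $CGC$ with $K=1$, and gives a measure of mass at most $\beta(a)^2$. Take for $\mu$ the sum of the two measures.
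\end{proof}

The second ingredient concerns the symbol alone. We use the Carlson--Beurling inequality (see \cite{kahane}) in the form
\begin{equation}\label{eq:carlson}
\|g\|\w^2\le5\big(\tau^{-1}\|g\|_2^2+\tau\|g'\|_2^2\big),\qquad0<\tau\le1 .
\end{equation}
It follows from Cauchy--Schwarz and $\sum_{k\in\mathbb Z}(1+\tau^2k^2)^{-1}\le1+\pi/\tau$.

\begin{lemma}\label{lem:key}
Let $a\in\mathcal B$, let $X\supset a(\mathbb T)$ be compact, and let $D>0$ satisfy $D\ge{\rm diam}\,X$. For every $\lambda\in X$,
\[
\int_{\zeta\notin X,\ |\zeta-\lambda|\le D}\frac{d(\zeta)^2\,\|r_\zeta\|\w^2}{|\zeta-\lambda|}\dd\sigma(\zeta)\le c\,(D+\|a'\|_2).
\]
\end{lemma}

\begin{proof}
Both sides are unchanged by a translation of the plane, and both are homogeneous of degree one under dilations. So we may assume that $\lambda=0$ and $D+\|a'\|_2=1$. Then $|a|\le1$, $|\zeta|\le1$ and $d(\zeta)\le\min(|\zeta|,|\zeta-a(z)|)$ for all $z\in\mathbb T$.

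For $j\ge0$ set
\[
s_j=2^{-j},\qquad\Sigma_j=\{z\in\mathbb T:s_j/2\le|a(z)|\le2s_j\},\qquad g_j=\vartheta\Big(\frac{|a|}{2s_j}\Big)\frac a{\zeta-a}.
\]
Each $z$ lies in at most three of the sets $\Sigma_j$. For fixed $\zeta$ we have $r_\zeta=\zeta^{-1}(1+\sum_jg_j)$ uniformly on $\mathbb T$. The weights $w_j=\max(|\zeta|/s_j,s_j/|\zeta|)^{1/2}$ satisfy $\sum_jw_j^{-1}\le c$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:split}
\|r_\zeta\|\w^2\le\frac c{|\zeta|^2}\Big(1+\sum_{j\ge0}w_j\|g_j\|\w^2\Big).
\end{equation}
The term 1 contributes at most $c\int_{|\zeta|\le1}|\zeta|^{-1}\dd\sigma\le c$ to the integral.

Outside $\Sigma_j$ both $g_j$ and $g_j'$ vanish. Almost everywhere on $\Sigma_j$,
\[
|g_j|\le\frac{2s_j}{|\zeta-a|},\qquad|g_j'|\le c\,|a'|\Big(\frac1{|\zeta-a|}+\frac{s_j}{|\zeta-a|^2}\Big).
\]
Put $\tau_j=d(\zeta)/4$ if $s_j/4\le|\zeta|\le4s_j$, and $\tau_j=s_j/4$ otherwise. In both cases $\tau_j\le s_j\le1$, and $\tau_j\le|\zeta-a|$ on $\Sigma_j$. So \eqref{eq:carlson} yields
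\[
\|g_j\|\w^2\le c\int_{\Sigma_j}\frac{s_j^2}{\tau_j|\zeta-a|^2}\,(1+|a'|^2).
\]
We claim that, for every $x\in a(\Sigma_j)$,
\begin{equation}\label{eq:claim}
\int_{\mathbb C\setminus X}\frac{d(\zeta)^2}{|\zeta|^3}\,\frac{w_js_j^2}{\tau_j|\zeta-x|^2}\dd\sigma(\zeta)\le c .
\end{equation}
Write $s=s_j$ and consider three regions.
\begin{itemize}
\item If $|\zeta|<s/4$, then $|\zeta-x|\ge s/4$, and the integrand is at most $c\,s^{-1/2}|\zeta|^{-3/2}$.
\item If $s/4\le|\zeta|\le4s$, then $w_j\le2$ and $d(\zeta)^2/\tau_j\le4|\zeta-x|$. The integrand is at most $c\,s^{-1}|\zeta-x|^{-1}$, and $|\zeta-x|\le6s$.
\item If $|\zeta|>4s$, then $|\zeta-x|\ge|\zeta|/2$, and the integrand is at most $c\,s^{1/2}|\zeta|^{-5/2}$.
\end{itemize}
Each majorant has integral at most $c$ over its region, which proves \eqref{eq:claim}. By Tonelli's theorem, the sum in \eqref{eq:split} contributes at most
\[
c\sum_{j\ge0}\int_{\Sigma_j}(1+|a'|^2)\le3c\,(1+\|a'\|_2^2)\le6c .
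\]
This proves the lemma.
\end{proof}

\begin{theorem}\label{th:main}
Let $A=T(a)+E\in\BQT$ and $\nu=\beta(a)+\|E\|\ff$. Let $X$ be $K$-spectral for $A$, and let $f$ be admissible on $X$ with constants $M$ and $D$. Then $f(A)=T(f(a))+E_f\in\BQT$, and
\begin{equation}\label{eq:bound}
\|E_f\|\ff\le cM(D+\nu)\big(D\|E\|\ff+K\nu^2\big),
\end{equation}
\[
\beta(f(a))\le cMD(D+\nu)\,\beta(a).
\]
If $A\in\CQT$, then $f(A)\in\CQT$ and $\|(f\circ a)'\|\w\le cMD(D+\nu)\|a'\|\w$.
\end{theorem}

\begin{proof}
Let $\Omega={\rm supp}\,\widetilde f\setminus X$. By the Cauchy--Green formula and \eqref{eq:cg},
\[
f(a)=-\frac1\pi\int_\Omega\bar\partial\widetilde f(\zeta)\,r_\zeta\dd\sigma,\qquad
E_f=-\frac1\pi\int_\Omega\bar\partial\widetilde f(\zeta)\big((\zeta I-A)^{-1}-T(r_\zeta)\big)\dd\sigma .
\]
We have $|\zeta-\lambda|\le D$ for $\zeta\in\Omega$ and $\lambda\in X$. So Lemma \ref{lem:key} and \eqref{eq:norms} give
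\[
\sup_{\lambda\in X}\int_\Omega\frac{d(\zeta)^2\|r_\zeta\|\w^2}{|\zeta-\lambda|}\dd\sigma\le c(D+\nu),\qquad
\int_\Omega d(\zeta)^2\|r_\zeta\|\w^2\dd\sigma\le cD(D+\nu).
\]
Now take norms under the integral signs, use $|\bar\partial\widetilde f|\le Md^2$, and apply Lemma \ref{lem:res}. For $E_f$, after exchanging the integrations in $\zeta$ and $\lambda$, this gives
\[
\|E_f\|\ff\le cM\big(D(D+\nu)\|E\|\ff+(D+\nu)\mu(X)\big),
\]
which implies \eqref{eq:bound}. The two bounds on $r_\zeta$ in Lemma \ref{lem:res} give the two bounds on the symbol. Finally, $f(a)\in\mathcal W$ by \eqref{eq:norms}.
\end{proof}

With case (i) of Proposition \ref{prop:ex} we recover the theorem of \cite{fun}, now for all symbols in $\mathcal B$. Cases (ii) and (iii) lie beyond the holomorphic calculus. For example, let $f$ be a power series with $f'''$ bounded in the disk $|x|<\rho$. Then \eqref{eq:goal} holds for every $A\in\CQT$ of numerical radius at most $\rho$, even if the spectrum meets the circle $|x|=\rho$. The power series theorem of \cite{fun} assumes $\|A\|_{\CQT}<\rho$.

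\subsection{Computational aspects}
The norm of $E_f$ measures how far $f(A)$ is from a Toeplitz matrix. For analytic functions, \eqref{eq:bound} controls it by the values of $f$ near the numerical range.

\begin{corollary}\label{cor:exp}
Let $A\in\BQT$ and $\rho>0$. Let $f$ be analytic, with $|f|\le M_0$, on the set of points at distance less than $\rho$ from the numerical range of $A$. Then
\[
\|E_f\|\ff\le cM_0\Big(1+\frac\nu\rho\Big)\Big(\frac{\|E\|\ff}\rho+\frac{\nu^2}{\rho^2}\Big).
\]
In particular, with $\omega=\sup_{\|x\|_2=1}{\rm Re}\,x^*Ax$,
\[
\|\exp(A)-T(\exp(a))\|\ff\le c\,e^\omega(1+\nu)(\|E\|\ff+\nu^2).
\]
\end{corollary}

\begin{proof}
Let $X$ be the closure of the numerical range, so that $K=1+\sqrt2$ is allowed \cite{cp}. By \eqref{eq:norms}, ${\rm diam}\,X\le2\|A-a_0I\|\le4\nu$. Take $\widetilde f=\chi f$, where $\chi$ is smooth, equals 1 for $d\le\rho/3$, vanishes for $d\ge2\rho/3$, and satisfies $|\nabla\chi|\le c/\rho$. Then \eqref{eq:bound} applies with $M=cM_0\rho^{-3}$ and $D=4\nu+2\rho$. For the exponential choose $\rho=1$ and $M_0=e^{\omega+1}$.
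\end{proof}

Thus, if $\omega\le0$, the correction of $\exp(tA)$ is $O(t^3)$ as $t\to+\infty$, whereas the bounds in \cite{fun} grow exponentially in $t$.

For finite matrices we obtain a bound which does not depend on the size. Let $T_m(a)$ be the $m\times m$ leading section of $T(a)$.

\begin{corollary}
Let $a\in\mathcal B$, let $E$ be an $m\times m$ matrix, and let $X\supset a(\mathbb T)$ be $K$-spectral for $A_m=T_m(a)+E$. If $f$ is admissible on $X$, then $E_f=f(A_m)-T_m(f(a))$ satisfies \eqref{eq:bound} with an absolute constant $c$.
\end{corollary}

\begin{proof}
Replace $P$ by $P-S^mPS^{-m}$. The identities \eqref{eq:comm} and \eqref{eq:res} remain valid. The commutator becomes $C(a)-S^mC(a)S^{-m}$, whose row and column norms are at most $2\beta(a)$. So $\mu$ has mass at most $8K\nu^2$, and the rest of the proof is unchanged.
\end{proof}

\section{Function of a Hermitian matrix: necessary conditions}\label{sec:4}
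We now show that the smoothness assumed in case (iii) of Proposition \ref{prop:ex} is the right one.

\begin{theorem}\label{th:conv}
Let $f:\mathbb R\to\mathbb C$ be continuous.
\begin{enumerate}
\item[(a)] $f(A)\in\BQT$ for every Hermitian $A\in\BQT$ if and only if $f\in\mathcal Z$.
\item[(b)] If $f\in\mathcal Z$, then $f(A)\in\CQT$ for every Hermitian $A\in\CQT$. Conversely, if $f(A)\in\CQT$ for every Hermitian $A\in\CQT$, then $f\in\mathcal Z_{20}$.
\end{enumerate}
\end{theorem}

Sufficiency follows from Theorem \ref{th:main} and Proposition \ref{prop:ex}. We prove the two necessity statements together. Let $\mathcal S$ be $\mathcal B$ in case (a) and $\mathcal W_1$ in case (b). In both cases,
\begin{equation}\label{eq:hyp}
f(T(a)+E)\in\BQT\quad\hbox{for all real $a\in\mathcal S$ and all Hermitian $E\in\mathcal F$.}
\end{equation}
If $\chi\in C_c^\infty(\mathbb R)$, then $\chi f$ also satisfies \eqref{eq:hyp}, by the sufficiency part and Lemma \ref{lem:alg}. Membership in $\mathcal Z_\gamma$ is a local property. Hence, until the end of the proof, we assume that $f$ satisfies \eqref{eq:hyp} and has compact support. The constants $\Gamma,\Gamma_1,\dots$ may depend on $f$ and $\mathcal S$.

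\subsection{A uniform bound}
For $y\in\ell^2(\mathbb Z)$ let $\widehat y(z)=\sum_jy_jz^{-j}$. In this representation $L(a)$ is multiplication by $a$. A Hermitian bi-infinite matrix $V\in\mathcal F$ \emph{lives on} an arc $J\subset\mathbb T$ if $\widehat y$ vanishes outside $J$ for every $y$ in the range of $V$. For a real symbol $a$ put
\[
\Delta_f(a,V)=f(L(a)+V)-f(L(a)).
\]
If $V$ lives on $J$, then the subspace $L^2(J)$ reduces both $L(a)$ and $V$, and $V$ vanishes on its orthogonal complement. Therefore $\Delta_f(a,V)$ depends on $a$ only through its restriction to $J$.

The second step in the following proof adapts the argument with disjoint arcs from \cite{hkkr}.

\begin{lemma}\label{lem:unif}
There are an open arc $J$ and constants $\delta,\Gamma>0$ such that $\|\Delta_f(x+b,V)\|\ff\le\Gamma$ for all $x\in\mathbb R$, all real $b$ with $\|b\|_{\mathcal S}\le\delta$, and all $V$ living on $J$ with $\|V\|\ff\le\delta$.
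\end{lemma}

\begin{proof}
\emph{Step 1: a fixed symbol.} Let $a\in\mathcal S$ be real. The sets of Hermitian $E\in\mathcal F$ with $\|f(T(a)+E)-T(f(a))\|\ff\le n$ are closed, by Fatou's lemma. By \eqref{eq:hyp} they cover the real Banach space of Hermitian matrices in $\mathcal F$. By Baire's theorem one of them, say the one with $n=\Gamma_a$, contains a closed ball with centre $E_0$ and radius $\delta_a>0$.

Let $V$ be bi-infinite and Hermitian, with $\|V\|\ff\le\delta_a$. Put $A_l=T(a)+E_0+PS^lVS^{-l}P$. The padded matrices $S^{-l}A_lS^l$ are Hermitian and uniformly bounded, and they converge strongly to $L(a)+V$ as $l\to\infty$. So $f(S^{-l}A_lS^l)$ converges strongly to $f(L(a)+V)$. It follows that the $(i+l,j+l)$ entry of $f(A_l)-T(f(a))$ tends to the $(i,j)$ entry of $\Delta_f(a,V)$. Fatou's lemma gives $\|\Delta_f(a,V)\|\ff\le\Gamma_a$.

\emph{Step 2: a fixed $x$.} We claim that the lemma holds for each fixed $x$, with $J$, $\delta$ and $\Gamma$ depending on $x$. Choose open arcs $J_n$ and smooth real functions $\eta_n$ with pairwise disjoint supports, such that $\eta_n=1$ on $J_n$. If the claim fails, there are real symbols $b_n$ and matrices $V_n$ living on $J_n$ with
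\[
\|\eta_n\|_{\mathcal S}\|b_n\|_{\mathcal S}\le2^{-n},\qquad\|V_n\|\ff\le2^{-n},\qquad\|\Delta_f(x+b_n,V_n)\|\ff>n .
\]
The symbol $a=x+\sum_n\eta_nb_n$ belongs to $\mathcal S$ and equals $x+b_n$ on $J_n$. Hence $\|\Delta_f(a,V_n)\|\ff>n$ for all $n$, contrary to Step 1.

\emph{Step 3: uniformity in $x$.} Conjugation by ${\rm diag}(e^{\cu j\theta})$ rotates symbols and arcs, and preserves all the norms involved. So the arcs of Step 2 may all be centred at 1. After halving $\delta(x)$, the bound found at $x$ holds in a neighbourhood of $x$. Finitely many of these neighbourhoods cover the points at distance at most 2 from ${\rm supp}\,f$. Take the smallest of the corresponding arcs, the largest $\Gamma$, and the smallest $\delta$, reduced so that $\delta\le1$. For all other $x$, the spectra of $L(x+b)$ and $L(x+b)+V$ miss ${\rm supp}\,f$, and $\Delta_f(x+b,V)=0$.
\end{proof}

\subsection{Divided differences}
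Fix three disjoint closed arcs $J_0,J_1,J_2\subset J$ of positive length. Fix smooth real functions $\chi_1,\chi_2$, with disjoint supports contained in $J\setminus J_0$, such that $\chi_l=1$ on $J_l$. Put $v=\chi_1+\chi_2$. We write $g[x_0,x_1,x_2]$ for the second divided difference of $g$.

The idea of the next lemma is to spread $V$ over many distant entries. Its operator norm then tends to zero, while its $\mathcal F$-norm stays bounded and the second order term of the perturbation expansion keeps its $\mathcal F$-norm.

\begin{lemma}\label{lem:dd}
There is a constant $\Gamma_1$ with the following property. Let $g=f*\kappa$, where $\widehat\kappa\in C_c^\infty(\mathbb R)$. Let $x\in\mathbb R$, and let $b$ be real, with $\|b\|_{\mathcal S}\le\delta$ and $b=0$ on $J_0$. Then
\[
\big\|\,v(z)v(w)\,g[x+b(z),\,x,\,x+b(w)]\,\big\|\w\le\Gamma_1\|\kappa\|_{L^1}.
\]
\end{lemma}

\begin{proof}
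Fix $u\in\ell^1(\mathbb Z)$ with $\|u\|_2=1$ and with $\widehat u$ supported in $J_0$. For positive integers $N$ and $q$ define $\pi_{N,q}$, $y$ and $V$ by
\[
\pi_{N,q}(z)=\frac1N\sum_{l=1}^Nz^{lq},\qquad\widehat y=v\,\pi_{N,q},\qquad V=\epsilon(uy^*+yu^*),
\]
where $\epsilon=\delta/(2\|u\|_1\|v\|\w)$. Then $y\perp u$, $\|y\|_1\le\|v\|\w$ and $\|y\|_2\le\|v\|\w N^{-1/2}$. So $V$ lives on $J$ and $\|V\|\ff\le\delta$. Let $a=x+b$. Since $\Delta_g(a,V)=\int\kappa(t)\Delta_f(a-t,V)\dd t$, Lemma \ref{lem:unif} gives $\|\Delta_g(a,V)\|\ff\le\Gamma\|\kappa\|_{L^1}$.

Let $\Pi=I-uu^*$. The absolute row and column sums of $\Pi$ are at most $1+\|u\|_1$. Hence
\begin{equation}\label{eq:pi}
\|\Pi\,\Delta_g(a,V)\,\Pi\|\ff\le\epsilon^2\Gamma_1\|\kappa\|_{L^1},\qquad\Gamma_1:=\epsilon^{-2}(1+\|u\|_1)^2\,\Gamma .
\end{equation}
Since $L(a)u=xu$, the projection $\Pi$ commutes with $L(a)$. Moreover $\Pi V=\epsilon yu^*$, $V\Pi=\epsilon uy^*$ and $\Pi V\Pi=0$. Put $B=L(a)+V$, $G=(\zeta I-L(a))^{-1}$ and $R=(\zeta I-B)^{-1}$. From $R-G=GVG+GVRVG$ we get
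\begin{equation}\label{eq:second}
\Pi(R-G)\Pi=\epsilon^2\Big(\int\frac{\dd\mu(\lambda)}{\zeta-\lambda}\Big)\,Gyy^*G ,
\end{equation}
where $\mu$ is now the spectral measure of $B$ at the vector $u$. It is a probability measure, and
\begin{equation}\label{eq:conc}
\int|\lambda-x|\dd\mu(\lambda)\le\|(B-xI)u\|_2=\epsilon\|y\|_2\le\epsilon\|v\|\w N^{-1/2}.
\end{equation}

Associate with $F\in\mathcal F$ the generating function $\sum_{i,j}F_{i,j}z^{-i}w^j$, whose Wiener norm is $\|F\|\ff$. For $Gyy^*G$ this function is $\widehat y(z)\overline{\widehat y(w)}/((\zeta-a(z))(\zeta-a(w)))$. The function $g$ is entire. Multiply \eqref{eq:second} by $g(\zeta)/(2\pi\cu)$ and integrate over the circle $|\zeta|=\|a\|\w+\delta+1$. We find that $\Pi\Delta_g(a,V)\Pi$ has the generating function
\[
\epsilon^2\,\pi_{N,q}(z)\overline{\pi_{N,q}(w)}\int\Phi_\lambda\dd\mu(\lambda),\qquad\Phi_\lambda(z,w)=v(z)v(w)\,g[a(z),\lambda,a(w)].
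\]
The same contour integral shows that $\lambda\mapsto\Phi_\lambda$ is Lipschitz in the Wiener norm for $|\lambda|\le\|a\|\w+\delta$. This map does not depend on $N$ and $q$, and $\|\pi_{N,q}\|\w=1$. So \eqref{eq:pi} and \eqref{eq:conc} give
\[
\big\|\pi_{N,q}(z)\overline{\pi_{N,q}(w)}\,\Phi_x\big\|\w\le\Gamma_1\|\kappa\|_{L^1}+O(N^{-1/2}),
\]
uniformly in $q$. The coefficient array on the left is the average of $N^2$ translates of the summable array of $\Phi_x$. These translates move apart as $q\to\infty$, so the left-hand side tends to $\|\Phi_x\|\w$. Letting $N\to\infty$ completes the proof.
\end{proof}

\subsection{Choice of the symbol}
For $N=1,2,4,\dots$ the Rudin--Shapiro construction \cite{rudin} provides a polynomial $\sum_{l=1}^N\pm z^l$ of modulus at most $\sqrt{2N}$ on $\mathbb T$. Let $p_N$ be its real part divided by $\sqrt{2N}$. The $2N$ nonzero coefficients of $p_N$ have modulus $(8N)^{-1/2}$. Therefore
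\begin{equation}\label{eq:rs}
|p_N|\le1,\qquad\|p_N\|_2^2=\tfrac14,\qquad\|p_N\|\w\le N^{1/2},\qquad\beta(p_N)\le N .
\end{equation}
Given powers of two $N_1,\dots,N_k$, set $q_j=4^{j-1}N_1\cdots N_{j-1}$, so that $q_1=1$.

\begin{lemma}\label{lem:rs}
There are an integer $n_0$ and a constant $\Gamma_2$ such that, for all $n,k\ge1$ and all powers of two $N_1,\dots,N_k$, the condition
\begin{equation}\label{eq:budget}
\sum_{j=1}^k\|p_{N_j}(z^{q_j})\|_{\mathcal S}\le2^{\,n-n_0+1}
\end{equation}
implies
\[
\|f_n\|_\infty\le\Gamma_2\,\frac{2^{29k}\,4^{-n}}{N_1\cdots N_k}.
\]
\end{lemma}

\begin{proof}
Let $h=2^{-n}$. Put $U_j(z)=\epsilon_jp_{N_j}(\omega_jz^{q_j})$, where the $\epsilon_j$ are uniform signs, the $\omega_j$ are uniform on $\mathbb T$, and all of them are independent. Let $(\widetilde U_j)$ be an independent copy of $(U_j)$. Define
\[
b=h\Big(\chi_1\sum_{j=1}^kU_j+\chi_2\sum_{j=1}^k\widetilde U_j\Big).
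\]
This symbol is real and vanishes on $J_0$. Choose $n_0$ with $2^{1-n_0}(\|\chi_1\|_{\mathcal S}+\|\chi_2\|_{\mathcal S})\le\delta$. Then \eqref{eq:budget} gives $\|b\|_{\mathcal S}\le\delta$, so Lemma \ref{lem:dd} applies to every realization of $b$.

Fix smooth functions $\psi_1,\psi_2$ with integral 1, supported in $J_1,J_2$, and let
\[
\Psi(z,w)=\psi_1(z)\psi_2(w)\prod_{j=1}^kU_j(z)\widetilde U_j(w).
\]
Since $\sum_{i<j}N_iq_i\le q_j/3$, the sums $\sum_jl_jq_j$ with $|l_j|\le N_j$ are all distinct. So every Fourier coefficient of $\prod_jU_j$ has modulus at most $(N_1\cdots N_k)^{-1/2}$. Every Fourier coefficient of $\Psi$ then has modulus at most $\|\psi_1\|\w\|\psi_2\|\w/(N_1\cdots N_k)$. As $v=1$ on $J_1\cup J_2$, Lemma \ref{lem:dd} yields, for $g=f*\kappa$ and every $x\in\mathbb R$,
\begin{equation}\label{eq:pair}
\Big|\int_{\mathbb T^2}g[x+b(z),x,x+b(w)]\,\Psi(z,w)\Big|\le\frac{\Gamma_1\|\psi_1\|\w\|\psi_2\|\w\|\kappa\|_{L^1}}{N_1\cdots N_k}.
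\end{equation}

We compute the expectation of this integral. For fixed $z\in J_1$ and $w\in J_2$ we have $b(z)=h\sum_jU_j(z)$ and $b(w)=h\sum_j\widetilde U_j(w)$. The $2k$ variables $U_j(z)$, $\widetilde U_j(w)$ are independent and symmetric, and their laws do not depend on $z$ and $w$. By symmetry,
\[
\mathbb E\big[U_je^{\cu tU_j}\big]=\cu\varphi_j(t),\qquad\varphi_j(t):=\mathbb E\big[U_j\sin(tU_j)\big].
\]
Let $\triangle=\{(s,s'):s,s'\ge0,\ s+s'\le1\}$. The Hermite--Genocchi formula reads
\[
g[x+\alpha,x,x+\alpha']=\int_\triangle g''(x+s\alpha+s'\alpha')\dd s\dd s' .
\]
Express $g''$ by Fourier inversion. The expectation of the integral in \eqref{eq:pair} is then
\begin{equation}\label{eq:mult}
\frac{(-1)^{k+1}}{2\pi h^2}\int m(h\xi)\,\widehat\kappa(\xi)\widehat f(\xi)\,e^{\cu\xi x}\dd\xi ,
\end{equation}
where
\[
m(t)=t^2\int_\triangle\prod_{j=1}^k\varphi_j(st)\varphi_j(s't)\dd s\dd s' .
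\]

The function $m$ is smooth and even. From $|\varphi_j|\le1$ and $|\varphi_j'|\le1$ we get $|m'(t)|\le k+1$ for $|t|\le1$. For $0\le t\le1$, \eqref{eq:rs} gives $\varphi_j(t)\ge\frac t2\mathbb E\,U_j^2=t/8$. Therefore
\[
m(t)\ge t^2\Big(\frac t8\Big)^{2k}\frac{k!^2}{(2k+2)!}\ge\frac{2^{-14k}}{48}\qquad\hbox{for }\tfrac14\le|t|\le1,
\]
where we used $(2k)!\le4^kk!^2$ and $(2k+1)(2k+2)\le3\cdot4^k$. So we may choose $\widehat\kappa(\xi)=(\vartheta/m)(h\xi)$, which does not depend on the random variables. By scaling, Cauchy--Schwarz and Plancherel's theorem,
\[
\|\kappa\|_{L^1}\le c\big(\|\vartheta/m\|_{L^2}+\|(\vartheta/m)'\|_{L^2}\big)\le c\,(k+1)2^{28k}\le c\,2^{29k}.
\]
With this choice \eqref{eq:mult} equals $(-1)^{k+1}h^{-2}f_n(x)$. The lemma now follows from \eqref{eq:pair}.
\end{proof}

\emph{Proof of necessity in Theorem \ref{th:conv}.} Let $n$ be large.

(a) Take $k=1$ and $N_1=2^{n-n_0}$. By \eqref{eq:rs}, $\|p_{N_1}\|_{\mathcal B}\le2N_1$, so \eqref{eq:budget} holds. Hence $\|f_n\|_\infty=O(8^{-n})$, and $f\in\mathcal Z$ by Lemma \ref{lem:lp}.

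(b) Here \eqref{eq:rs} gives $\|p_{N_j}(z^{q_j})\|_{\mathcal W_1}\le2q_jN_j^{3/2}$. With one factor we could only take $N_1$ of order $2^{2n/3}$, so we use several. Put $k=\lceil\log_3n\rceil$ and $e_0=n-n_0-2k\ge0$. For $j=1,\dots,k$ define
\[
e_j=e_{j-1}-\lfloor2e_{j-1}/3\rfloor,\qquad N_j=2^{\,e_{j-1}-e_j}.
\]
Then $q_j=4^{j-1}2^{e_0-e_{j-1}}$ and $N_j^{3/2}\le2^{e_{j-1}}$. So $\sum_jq_jN_j^{3/2}\le4^k2^{e_0}=2^{n-n_0}$, and \eqref{eq:budget} holds. From $0\le e_j\le e_{j-1}/3+1$ we get $e_k\le3^{-k}e_0+3/2\le3$. Thus $N_1\cdots N_k=2^{e_0-e_k}\ge2^{n-n_0-2k-3}$. Lemma \ref{lem:rs} gives
\[
\|f_n\|_\infty=O(2^{31k}8^{-n})=O(n^{20}8^{-n}),
\]
because $31\log_32<20$. By Lemma \ref{lem:lp}, $f\in\mathcal Z_{20}$.\qquad$\Box$

The logarithmic gap in part (b) has no effect on power functions.

\begin{corollary}
Let $s>0$.
\begin{enumerate}
\item[(a)] $|A|^s\in\CQT$ for every Hermitian $A\in\CQT$ if and only if $s=2$ or $s\ge3$.
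\item[(b)] $\|e^{\cu tA}\|_{\CQT}=O(|t|^s)$ as $|t|\to\infty$, for every Hermitian $A\in\CQT$, if and only if $s\ge3$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The function $f(x)=|x|^s$ lies in $\mathcal Z$ if $s=2$ or $s\ge3$. It is not in $C^2$ if $s<2$. If $2<s<3$, the second difference of $f''$ at 0 is $2s(s-1)h^{s-2}$, so $f\notin\mathcal Z_{20}$.

(b) Corollary \ref{cor:exp}, applied to $\cu tA$, shows that the correction is $O(|t|^3)$. By \eqref{eq:norms} we have $\|e^{\cu ta}\|\w=O(|t|)$, and hence $\|(e^{\cu ta})'\|\w=O(t^2)$. Conversely, suppose that the bound holds for some $s<3$, and let $\max(s,2)<p<3$. Given $A$, let $\chi\in C_c^\infty(\mathbb R)$ equal 1 on $\Lambda(A)$. The Fourier transform of $\chi(x)|x|^p$ is $O(|t|^{-p-1})$. Fourier inversion then gives $|A|^p\in\CQT$ for every Hermitian $A\in\CQT$, contrary to (a).
\end{proof}

\section{Conclusions}\label{sec:5}
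The quasi Toeplitz structure, with a summable correction, is preserved by every function which is admissible on a $K$-spectral set of the matrix, and the correction obeys a cubic bound. Neither the order of smoothness nor the degree of the bound can be lowered, even for Hermitian CQT matrices. For Hermitian BQT matrices, the continuous functions which preserve the structure are exactly those in $\mathcal Z$.

For Hermitian CQT matrices the corresponding class lies between $\mathcal Z$ and $\mathcal Z_{20}$. We have not tried to optimize the exponent 20, and we do not know whether this class equals $\mathcal Z$. Moreover, our necessary conditions use symbols which oscillate on many scales and corrections with infinite support. It would be useful to find the threshold for banded Toeplitz matrices with a finitely supported correction, which is the case met in random walks.

\end{document}
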